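# Minimal data rates for bounding box constraints under a small control margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiller, Isbono and Schitz showed that the two robust control barrier functions of a scalar bounding box are jointly feasible once their gain reaches an explicit value $\alpha^*$. This value diverges as the margin $a_{\max}$ between the input bound and the disturbance bound $w_{\max}$ shrinks. We show that $\alpha^*$ determines how much feedback information *any* safe controller needs. The plant is a double integrator in $\mathbb R^n$ with Euclidean bounds on input and disturbance. The loop is closed over a noiseless, delay-free channel whose transmission times and alphabets are fixed in advance. Fix the shape of the box, evaluate $\alpha^*$ for its shortest side, and let $W=w_{\max}/a_{\max}\to\infty$. For $n=1$, the minimal data rate is $(1+o(1))\alpha^*$ bits per second. For every $n\ge2$, it is $(\tfrac12+o(1))\,\alpha^*\log_2\log_2W$. With variable-length code words, the minimal worst-case average rate is of order $\alpha^*$ in every fixed dimension.

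## I. Introduction

Aerial vehicles and robots often have to stay within position limits while disturbances consume most of their actuator capacity. Control barrier functions enforce such limits through inequalities on the input [2]. Robust control barrier functions (RCBFs) also account for input bounds and disturbances [3]. Several of these inequalities may contradict each other, and conditions that prevent this are given in [4]–[6]. For a disturbed second-order system between two bounds, Spiller, Isbono and Schitz [1] prove joint feasibility when the RCBF gain is at least a certain value $\alpha^*$. A gain is a property of one design, however. It is not clear from [1] whether the growth of $\alpha^*$ at small control margins reflects a cost that every controller has to pay.

The feedback data rate is a cost that does not depend on the design. The classical data-rate theorem [7] and the entropy formulas for undisturbed linear systems [8], [9] give the value zero for a double integrator. For disturbed discrete-time linear systems, Tomar, Rungger and Zamani [10] derive a lower bound from a determinant and a ratio of volumes. It is tight for certain systems, but it does not involve the input bound. Examples in [10], [11] show that different ways of counting bits can give different rates under disturbances. Tracking with little or no speed advantage is studied by Rote [12] and by Klein and Suri [13]. There the sensing error is prescribed, whereas a coder can choose where to be accurate.

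This paper determines the minimal data rate for bounding box constraints, including its leading constant, in the limit of small margin. The setting is a double integrator with Euclidean input and disturbance bounds and a channel with a predetermined schedule and predetermined alphabets. For one axis, the rate is asymptotically the gain bound of [1], read in bits per second. For two or more axes, no constant multiple of $\alpha^*$ suffices, and the missing factor is an iterated logarithm. Variable-length coding removes that factor. To our knowledge, these rates were not known before.

Several ingredients come from earlier work. A disturbance that accumulates small gains by choosing between directions the controller cannot distinguish appears in [12], [13]. Our lower bound needs many such directions, at geometrically spaced angles. Our coder uses logarithmic quantization [14] and rescaling [15]. The position loop solves a surveillance version of the isotropic rocket game [16], [17], for which we give a direct proof and claim no novelty.

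Section II recalls the gain bound and defines the data rates. Section III states and proves the results. Section IV evaluates them for the flight-level example of [1].

## II. Background

Consider the system

$$\dot x=v,\qquad \dot v=u+w,\qquad |w|\le w_{\max},\qquad |u|\le w_{\max}+a_{\max},\tag{1}$$

with $x,v\in\mathbb R^n$, measurable signals $u,w$, and $w_{\max},a_{\max}>0$. Throughout, $|\cdot|$ is the Euclidean norm, $e_i$ is the $i$th coordinate vector, and logarithms have base two. The bounding box is

$$|x_i|\le L_i/2,\qquad 0<L_1\le\dots\le L_n<\infty.\tag{2}$$

A box moving at constant velocity reduces to (2) by a change of frame. Define

$$W=\frac{w_{\max}}{a_{\max}},\qquad \alpha^*=2w_{\max}\sqrt{\frac{2}{L_1a_{\max}}}.$$

For $n=1$, the RCBFs of the two bounds are

$$H_{ub}=x+\frac{v|v|}{2a_{\max}}-\frac{L_1}2,\qquad H_{lb}=-x-\frac{v|v|}{2a_{\max}}-\frac{L_1}2 .$$

Let $\mathcal S_c^{res}$ be the set of states that satisfy (2), $H_{ub}\le0$ and $H_{lb}\le0$.

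**Theorem 1** ([1, Theorem 4], specialized to (1) and (2)). *Let $n=1$ and $\alpha\ge\alpha^*$. At every state of $\mathcal S_c^{res}$, some admissible input satisfies $\max_w\dot H\le-\alpha H$ for both $H=H_{ub}$ and $H=H_{lb}$.*

Adding the two inequalities gives $2w_{\max}|v|/a_{\max}\le\alpha L_1$. Since $|v|$ reaches $\sqrt{2a_{\max}L_1}$ on $\mathcal S_c^{res}$, the bound is exact for this pair of RCBFs. To make a statement about all controllers, we use the following model.

A *coder-controller* has transmission times $0<t_1<t_2<\dots\to\infty$, fixed in advance but otherwise arbitrary. At time $t_k$, the coder sends a symbol that may depend on the whole state trajectory up to $t_k$. The symbol arrives without error or delay. On $[t_k,t_{k+1})$, with $t_0=0$, the controller applies an admissible input signal determined by the first $k$ symbols. Both sides have unlimited memory. The coder-controller is *safe* if, starting from $x=v=0$, it maintains (2) for all time and every disturbance.

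The number of bits $B(t)$ is counted in one of two ways.

* *Fixed alphabets.* The $k$th symbol belongs to an alphabet of predetermined size $M_k$, and $B(t)=\sum_{t_k\le t}\log M_k$.
* *Variable length.* The $k$th symbol is a word of a finite binary prefix-free code, which may depend on the earlier symbols. Here $B(t)$ is the total length sent up to time $t$, maximized over disturbances.

In both cases at most $2^{B(t)}$ symbol strings can occur up to time $t$, in the second case by Kraft's inequality. The *rate* is $\limsup_{t\to\infty}B(t)/t$. We write $R_{\rm fix}$ and $R_{\rm var}$ for its infimum over all safe coder-controllers of the respective type.

## III. Main Results

We measure length in units of $L_1/2$ and time in units of $\sqrt{L_1/(2a_{\max})}$. This leaves the ratio of any rate to $\alpha^*$ unchanged and gives

$$|w|\le W,\qquad |u|\le W+1,\qquad L_1=2,\qquad \alpha^*=2W .$$

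For the lemmas, fix a safe coder-controller. Let $\mathcal R(t)$ be the set of closed-loop states reachable at time $t$, and let $X(t)\in[-1,1]$ be the supremum of $x_1$ over $\mathcal R(t)$. For $\delta\in(0,1]$, put

$$b(t)=\frac{X(t+\delta)-X(t)}{\delta},\qquad r(t)=1+\delta+\frac{b(t)}2,\qquad m(t)=-1+\frac{b(t)+\delta}{2}.$$

A trajectory is *leading* at time $t$ if $x_1(t)\ge X(t)-\delta^2/4$. The first lemma confines the velocity $v_1$ of a leading trajectory to an interval whose half-length is, on average, at most about one.

**Lemma 2** (Reachable velocities).

*(a) Every reachable state satisfies $-\sqrt{2(1+x_1)}\le v_1\le\sqrt{2(1-x_1)}$ and $|v_i|\le\sqrt{2L_i}$.*

*(b) The functions $r$ and $m$ are $2/\delta$-Lipschitz, with $\delta\le r\le3$, $|m|\le2$ and $\int_0^Sr\,dt\le(1+\delta)S+1$.*

*(c) If a trajectory is leading at time $t$, then $|v_1(s)-m(t)|\le r(t)-\delta/2$ for $t\le s\le t+\delta^2/16$.*

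*Proof.* Continue a trajectory from time $s$ with $w=\pm We_i$. Whatever the input, $\pm\ddot x_i\ge-1$, so

$$\pm x_i(s+h)\ge\pm x_i(s)\pm hv_i(s)-h^2/2 .\tag{3}$$

Choosing the sign of $v_i(s)$ and $h=|v_i(s)|$ proves (a).

In particular $|v_1|\le2$, so $X$ is $2$-Lipschitz. Hence $|b|\le2$ and $b$ is $4/\delta$-Lipschitz. Moreover,

$$\int_0^Sb\,dt=\frac1\delta\Big(\int_S^{S+\delta}X\,dt-\int_0^\delta X\,dt\Big)\le2 .$$

This proves (b).

For (c), inequality (3) with $i=1$, the plus sign and $h=\delta$ gives

$$\delta v_1(s)\le X(s+\delta)-x_1(s)+\frac{\delta^2}2\le X(t+\delta)-X(t)+4(s-t)+\frac{3\delta^2}4\le\delta b(t)+\delta^2 .$$

Thus $v_1(s)\in[-2,\,b(t)+\delta]$. This interval has midpoint $m(t)$ and half-length $r(t)-\delta/2$. ∎

**Lemma 3** (Time windows). *Let $\lambda>0$ satisfy $3\lambda/W\le\delta^2/16$. Define windows $(s_i,s_{i+1}]$ by $s_0=0$ and $s_{i+1}=s_i+\tau_i$, where $\tau_i=\lambda r(s_i)/W$. Then $\tau_i\le\delta^2/16$, $s_N\to\infty$, and*

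$$\liminf_{N\to\infty}\frac N{s_N}\ge\frac{W}{\lambda(1+2\delta)} .$$

*Proof.* The first two claims follow from $\delta\le r\le3$. For $s$ in the $i$th window, the Lipschitz bound gives $r(s_i)\le r(s)+\delta$. By the Cauchy–Schwarz inequality and Lemma 2(b),

$$\frac{s_N^2}N\le\sum_{i<N}\tau_i^2=\frac\lambda W\sum_{i<N}r(s_i)\tau_i\le\frac\lambda W\big((1+2\delta)s_N+1\big).$$

Letting $N\to\infty$ proves the last claim. ∎

**Lemma 4** (Number of symbol strings). *Fix a trajectory up to time $t$, and consider all its continuations on $[t,t+\tau]$. Let $\Delta>0$. Suppose that, at each time in this interval, any two continuations with $x_1\le x_1'$ and $v_1\le v_1'$ satisfy $v_1'-v_1\le\Delta$. Then the continuations produce at least $2^{4W\tau/\Delta-2}$ different symbol strings during $(t,t+\tau]$.*

*Proof.* A *chain* at time $s$ is a nonempty set of continuations up to $s$ whose pairs $(x_1(s),v_1(s))$ are pairwise comparable in the componentwise order. Its *width* $\omega$ is the outer Lebesgue measure of its set of values $v_1(s)$. By assumption, $\omega\le\Delta$.

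We maintain a finite family of chains. Members of the same chain have produced the same string, and different chains have produced different strings. Let $Z$ be the sum of $4^{\omega/\Delta}$ over the family. At time $t$ there is one chain, of width zero, so $Z=1$.

On an interval of length $h$ between transmissions, all members of a chain receive the same input. Select one member and extend it with every constant disturbance $\xi e_1$, $|\xi|\le W$. Extend the members below it with $-We_1$ and the remaining members with $We_1$. The double integrator preserves the order of states under ordered disturbances, so the result is a chain. Up to translation, its velocity set is the old one, cut at a point, with an interval of length $2Wh$ inserted. Hence $Z$ is multiplied by $4^{2Wh/\Delta}$.

At a transmission, split each chain according to the symbol sent. A chain of width $\omega$ yields $k\ge1$ chains whose widths satisfy $\sum_j\omega_j\ge\omega$. By convexity,

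$$\sum_j4^{\omega_j/\Delta}\ge k\,4^{\omega/(k\Delta)}\ge4^{\omega/\Delta}.$$

The last step uses $\omega\le\Delta$ and the inequality $k\ge4^{1-1/k}$, which holds for every positive integer $k$. So $Z$ does not decrease.

At time $t+\tau$ we have $Z\ge4^{2W\tau/\Delta}$, while each chain contributes at most $4$. ∎

We can now state the main theorem.

**Theorem 5** (Minimal data rates). *Consider system (1) with the box (2).*

*(i) If $n=1$, then for every $W>0$,*

$$\big(1-11\,W^{-1/3}\big)\,\alpha^*\le R_{\rm fix}\le\Big(1+\frac5{8W}\Big)\alpha^* .$$

*The upper bound is the rate of a periodic one-bit relay. With one additional bit at time zero, this relay renders the whole set $\mathcal S_c^{res}$ forward invariant.*

*(ii) If $n\ge2$ and the ratios $L_i/L_1$ are fixed, then*

$$R_{\rm fix}=\Big(\frac12+o(1)\Big)\,\alpha^*\log\log W\qquad\text{as }W\to\infty .$$

*(iii) For all $n\ge1$ and $W>0$, both $R_{\rm fix}$ and $R_{\rm var}$ are at least $\alpha^*/\sqrt2$. If $W\ge1$, then $R_{\rm var}\le C_n\alpha^*$, where $C_n$ depends only on $n$.*

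*Proof.* Parts A and B prove (i) and the lower bound in (iii). Part C proves the lower bound in (ii). Parts D–F construct one controller that gives both remaining upper bounds.

### A. Lower bounds from one axis

If two reachable states satisfy $x_1\le x_1'$, Lemma 2(a) gives

$$v_1'-v_1\le\sqrt{2(1-x_1)}+\sqrt{2(1+x_1)}\le2\sqrt2 .$$

Lemma 4 with $t=0$ and $\Delta=2\sqrt2$ therefore yields $B(\tau)\ge\sqrt2\,W\tau-2$ for both ways of counting. Since $\sqrt2\,W=\alpha^*/\sqrt2$, the lower bound in (iii) follows.

For the lower bound in (i), we may assume $W>11^3$. Apply Lemma 3 with $\delta=(48/W)^{1/3}$ and $\lambda=1/\delta$. For each window, take a trajectory that is leading at $s_i$. By Lemma 2(c), its continuations satisfy the hypothesis of Lemma 4 with $\Delta=2r(s_i)$. The alphabets do not depend on the trajectory, so

$$\sum_{t_k\in(s_i,s_{i+1}]}\log M_k\ge\frac2\delta-2\qquad\text{for every }i .$$

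By Lemma 3, the rate is at least

$$2W\,\frac{1-\delta}{1+2\delta}\ge(1-3\delta)\alpha^*\ge(1-11W^{-1/3})\alpha^* .$$

### B. A one-bit relay

Let $n=1$, $v_+=\max\{v,0\}$ and $A(x,v)=x+v_+^2/2$. The set $\mathcal S_c^{res}$ is described by $A(x,v)\le1$ and $A(-x,-v)\le1$. Put

$$G=2W+1,\qquad T=\frac1{G+1/4},\qquad P(x,v)=x+vT+\frac{GT^2}2+\frac{(v+GT)_+^2}2 .$$

Suppose $u=W+1$ is held for time $T$, starting from $(x,v)\in\mathcal S_c^{res}$. Then $1\le\dot v\le G$, so $A(-x,-v)$ does not increase along the trajectory. After time $s$, the value of $A$ is at most

$$x+vs+\frac{Gs^2}2+\frac{(v+Gs)_+^2}2 .$$

This expression is convex in $s$, so it is at most $\max\{A(x,v),P(x,v)\}$ on $[0,T]$. The state thus remains in $\mathcal S_c^{res}$ if $P(x,v)\le1$. By symmetry, $u=-(W+1)$ achieves the same if $P(-x,-v)\le1$.

One of these two conditions always holds. If $v\ge GT$, then $P(-x,-v)\le-x\le1$, and the case $v\le-GT$ is symmetric. If $|v|<GT$, then

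$$P(x,v)+P(-x,-v)=GT^2+v^2+G^2T^2\le G(2G+1)T^2\le2 .$$

Every $T$ time units, the coder reports which of the two values is smaller, and the controller holds the corresponding input. The rate is $2W+5/4$, which completes (i).

### C. Lower bound for two or more axes

We construct a bounded quantity that the disturbance can almost preserve by pushing in a suitable direction $\bar\nu$. By turning slightly away from $\bar\nu$, the disturbance increases this quantity, unless the input follows the turn with small *relative* error. There are of order $\log W$ relevant angles, and each needs its own response.

Fix $\delta\in(0,1/24]$. For large $W$, take the windows of Lemma 3 with $\lambda=1+\delta$. Their lengths are at most $4/W$. Let $\Gamma$ be the set of unit vectors $\nu$ in the span of $e_1,e_2$ with $\nu_2\ge\delta$, and define

$$F_t(v)=\max_{\nu\in\Gamma}\frac{\nu\cdot v-\nu_1m(t)-r(t)}{\nu_2}.$$

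By Lemma 2, $F_t(v)$ is $4/\delta^2$-Lipschitz in $t$. On reachable states, $|F_t|\le\bar F:=(7+\sqrt{2L_2})/\delta$. Set

$$\Lambda=\frac{4(2\bar F+1)}{\delta^2},\qquad \Psi(t)=\sup_{(x,v)\in\mathcal R(t)}\big(\Lambda x_1+F_t(v)\big).$$

Then $|\Psi|\le\Lambda+\bar F$.

*Change of $\Psi$ over one window.* Consider a window $(t,t+\tau]$, and write $r=r(t)$ and $m=m(t)$. Choose a trajectory whose state $(x,v)$ at time $t$ attains $\Psi(t)$ to within $1/W\le1$. Then $\Lambda x_1+\bar F\ge\Lambda X(t)-\bar F-1$, so the trajectory is leading. Lemma 2 gives

$$|v_1-m|\le r-\delta/2\le(1-\delta/6)r .$$

Let $\bar\nu$ be the unit vector in the span of $e_1,e_2$ with $\bar\nu_1=(v_1-m)/r$ and $\bar\nu_2>0$. It satisfies $\bar\nu_2\ge\sqrt{\delta/6}\ge2\delta$. With $f=v_2-r\bar\nu_2$, we have

$$\nu\cdot v-\nu_1m-r=\nu_2f-\frac r2|\nu-\bar\nu|^2\qquad(\nu\in\Gamma).\tag{4}$$

In particular, $F_t(v)=f$.

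Continue the trajectory through the window with $w=W\nu$, where $\nu\in\Gamma$. Let $(x',v')$ be the final state. Write the mean input over the window as $-(W+1)q$, so that $|q|\le1$. Since $W\tau=(1+\delta)r$ and $|\nu-q|^2\le2(1-\nu\cdot q)$,

$$\nu\cdot(v'-v)=W\tau(1-\nu\cdot q)-\tau\,\nu\cdot q\ge\frac{(1+\delta)r}2|\nu-q|^2-\tau .\tag{5}$$

Use this same $\nu$ in the maximum that defines $F_t(v')$. Combining (4) and (5) with $x_1'\ge x_1-2\tau$ and the Lipschitz bound in $t$ yields

$$\Psi(t+\tau)\ge\Psi(t)-\frac CW+\frac r{2\nu_2}\Big[(1+\delta)|\nu-q|^2-|\nu-\bar\nu|^2\Big].\tag{6}$$

Here $C=1+4(2\Lambda+4\delta^{-2}+\delta^{-1})$ depends only on $\delta$ and $L_2$. Taking $\nu=\bar\nu$ shows that $\Psi$ drops by at most $C/W$ over any window.

*Windows with few bits.* Put

$$\kappa=\sqrt{\frac{1+\delta/2}{1+\delta}},\qquad \beta=\frac{1-\kappa}2,\qquad J=\Big\lfloor\frac{\log W}{4\log(1/\beta)}\Big\rfloor .$$

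Call a window *poor* if the product of its alphabet sizes is less than $J$. Since $\bar\nu_2\ge2\delta$, there are vectors $\nu^{(1)},\dots,\nu^{(J)}\in\Gamma$ with $|\nu^{(j)}-\bar\nu|=\delta\beta^j$.

Consider the closed ball of radius $\kappa\delta\beta^j$ about $\nu^{(j)}$. Its points have distance between $(1-\kappa)\delta\beta^j$ and $(1+\kappa)\delta\beta^j$ from $\bar\nu$. Because $(1+\kappa)\beta<1-\kappa$, these $J$ balls are pairwise disjoint.

All continuations share the same past, so in a poor window they produce fewer than $J$ values of $q$. For some $j$, the response $q$ to the disturbance $W\nu^{(j)}$ therefore lies outside the $j$th ball. For this $j$, the bracket in (6) is at least

$$\frac\delta2\,\delta^2\beta^{2j}\ge\frac{\delta^3}{2\sqrt W}.$$

As $r/\nu_2\ge\delta$, every poor window satisfies

$$\Psi(t+\tau)\ge\Psi(t)-\frac CW+\frac{\delta^4}{4\sqrt W}.$$

*Summation.* Since $\Psi$ is bounded, the fraction of poor windows among the first $N$ has upper limit at most $4C/(\delta^4\sqrt W)$. Each remaining window contributes at least $\log J$ to $B$. By Lemma 3,

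$$R_{\rm fix}\ge\Big(1-\frac{4C}{\delta^4\sqrt W}\Big)\frac{W\log J}{(1+\delta)(1+2\delta)} .$$

For fixed $\delta$, we have $\log J=\log\log W+O(1)$. Letting $W\to\infty$ and then $\delta\to0$ proves the lower bound in (ii), because $W=\alpha^*/2$.

### D. Velocity loop

Let $n\ge1$. Fix $\delta\in(0,1/4]$, and put $\mu=1-\delta$ and $\varrho=1-2\delta$. We split the input into a fast and a slow part,

$$u=u^f+u^s,\qquad |u^f|\le W+\delta,\qquad |u^s|\le\mu .$$

With $c(t)=\int_0^tu^s$ and $y=(v-c)/\varrho$, the system becomes

$$\varrho\dot y=u^f+w,\qquad \dot x=c+\varrho y,\qquad \dot c=u^s .\tag{7}$$

Both sides of the channel know $c$, and the coder knows $y$. The task of the velocity loop is to maintain $|y|\le1$.

Set

$$T_f=\frac{\varrho^2}{W+\delta},\qquad \varepsilon=\frac{\varrho\delta}{W+\delta},\qquad y_k=y(kT_f),\qquad \sigma_k=1-|y_k|^2 .$$

During the $k$th period the controller applies $u^f=-(W+\delta)z_k$. Here $z_k$ is an estimate of $y_k$, known to both sides, such that

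$$|y_k|\le|z_k|\le1,\qquad |y_k-z_k|^2\le\delta^2\sigma_k/2 .\tag{8}$$

This holds for $y_0=z_0=0$. Assume (8) at step $k$. For $0\le\theta\le1$,

$$y\big((k+\theta)T_f\big)=y_k-\theta\varrho z_k+\xi,\qquad |\xi|\le\theta(\varrho-\varepsilon).\tag{9}$$

We use the identity

$$|y-sz|^2=(1-s)|y|^2+s|y-z|^2-s(1-s)|z|^2 .\tag{10}$$

With $s=1-\delta$, it follows from (8) that $|y_k-(1-\delta)z_k|^2\le\delta^2|y_k|^2+\delta^2\sigma_k/2=\delta^2(1-\sigma_k/2)$. Hence

$$|y_k-(1-\delta)z_k|\le\delta-\delta\sigma_k/4 .$$

By (9), $|y|\le\delta+(1-\delta-\theta\varrho)+\theta\varrho=1$ throughout the period. At its end,

$$|y_{k+1}-\delta z_k|\le1-\delta-\delta\sigma_k/4-\varepsilon .\tag{11}$$

This has two consequences:

$$\sigma_{k+1}\ge\delta\sigma_k/4+\varepsilon,\qquad |y_{k+1}-z_k|^2\le\sigma_{k+1}/\delta .\tag{12}$$

The first follows from $\sigma_{k+1}\ge1-|y_{k+1}|$. For the second, (10) with $s=\delta$ turns (11) into $(1-\delta)|y_{k+1}|^2+\delta|y_{k+1}-z_k|^2\le1-\delta$.

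Thus, whenever $y_{k+1}$ is near the unit sphere and must be described accurately, it is also near the previous estimate. The coder uses this as follows.

1. It sends the exponent $j=j_{k+1}=\lfloor\log(1/\sigma_{k+1})\rfloor$. By (12), $y_{k+1}$ lies in the ball of radius $2^{-j/2}\delta^{-1/2}$ about $z_k$.
2. Both sides cover this ball by a grid of $Q=\lceil4\sqrt n\,\delta^{-3/2}\rceil^n$ closed cubes of diameter at most $\delta\,2^{-j/2}/2$. The coder sends the index of a cube that contains $y_{k+1}$.
3. By an agreed rule, both sides take for $z_{k+1}$ a point of largest norm in the intersection of that cube with the closed unit ball.

Since $2^{-j}<2\sigma_{k+1}$, condition (8) holds at step $k+1$. Finally, with $j_0=0$ and $D=\lceil\log(4/\delta)\rceil$, the first inequality in (12) gives

$$0\le j_k\le\log(1/\varepsilon),\qquad j_{k+1}\le j_k+D .\tag{13}$$

### E. Position loop

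Given $|y|\le1$, we now maintain $|x|\le1$ at a rate that does not depend on $W$. Define

$$\eta=(\delta/8)^{3/2},\qquad d=\sqrt{|x+c|^2+\eta^2},\qquad g=\frac{\mu(x+c)}d,\qquad V=\mu d+\frac{|c|^2}2 .$$

Always $|g|\le\mu$. If $V\le\mu^2/2$, then $|c|\le\mu$ and

$$|x|\le d+|c|\le\frac{\mu^2-|c|^2}{2\mu}+|c|\le\mu ,$$

so (2) holds. Initially $V=\mu\eta<\mu^2/2$. Along (7),

$$\dot V=\varrho\,g\cdot y+g\cdot c+(g+c)\cdot u^s .\tag{14}$$

The right side equals $\varrho\,g\cdot y-|g|^2$ for $u^s=-g$, and $\varrho\,g\cdot y-|c|^2$ for $u^s=-c$. Also $\varrho\,g\cdot y\le\mu\varrho\le\mu^2-3\delta/4$.

On the level set $V=\mu^2/2$, we have $|c|^2\ge\mu^2-2d$ and $|g|^2\ge\mu^2-\eta^2/d^2$. Distinguishing the cases $d\le\delta/8$ and $d>\delta/8$ gives

$$\max\{|g|^2,|c|^2\}\ge\mu^2-\delta/4 .\tag{15}$$

Let $\zeta=\delta/24$ and $T_s=\zeta\eta/6$. Fix a finite $\zeta/2$-net inside the ball of radius $\mu$. Every $T_s$ time units, the coder sends a net point $\hat g$ nearest to $g$. At time zero, $g$ is known and no transmission is needed. With $\hat c$ the current value of $c$, the controller holds $u^s=-\hat g$ if $|\hat g|\ge|\hat c|$, and $u^s=-\hat c$ otherwise.

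Suppose $V$ reaches $\mu^2/2$ for the first time at $t^*$. Before then, $|u^s|\le\mu$, $|\dot c|\le1$ and $|\dot g|\le3/\eta$. The held values therefore satisfy $|g-\hat g|\le\zeta$ and $|c-\hat c|\le\zeta$.

Consequently, the selected one of the vectors $g,c$ has squared norm at least $\max\{|g|^2,|c|^2\}-4\zeta$. Replacing it by its held value changes (14) by at most $2\zeta$. By (15), the left derivative of $V$ at $t^*$ is at most $-\delta/2+6\zeta<0$. This contradicts the choice of $t^*$. The input is thus admissible at all times, and the coder-controller is safe.

### F. Resulting rates

Merge the two transmission schedules, concatenating simultaneous symbols. The position loop contributes a rate that depends only on $n$ and $\delta$.

With fixed alphabets, (13) shows that the velocity loop needs an alphabet of size at most $Q(1+\log(1/\varepsilon))$. For fixed $n$ and $\delta$,

$$R_{\rm fix}\le\frac{W+\delta}{(1-2\delta)^2}\big(\log\log W+O(1)\big).$$

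Letting $W\to\infty$ and then $\delta\to0$ completes (ii).

With variable length, the coder sends the nonnegative integer $j_k+D-j_{k+1}$ in unary, using $j_k+D-j_{k+1}+1$ bits. These lengths telescope. For every disturbance, the first $N$ exponents take at most $N(D+1)$ bits. The rate of the velocity loop is therefore at most $(D+1+\lceil\log Q\rceil)/T_f$. Choosing $\delta=1/4$ gives $R_{\rm var}\le C_n\alpha^*$ for $W\ge1$, which completes (iii). ∎

The lower bounds do not use the initial state, so they hold for every starting point. The controller of Parts D–F keeps $x$ in the centered ball of diameter $L_1$. Statements (ii) and (iii) therefore hold for every constraint set between that ball and the box.

The iterated logarithm depends on the input and disturbance bounds being Euclidean. If the bounds in (1) are imposed on each component separately, then $n$ copies of the relay are safe at rate $n(1+5/(8W))\alpha^*$.

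## IV. Numerical Example

The flight-level example of [1] has $L_1=20$ m, $w_{\max}=5$ m/s² and $a_{\max}=0.1329$ m/s². Hence $W\approx37.6$ and $\alpha^*\approx8.67$ s⁻¹. Its input interval, approximately $[-5.13,\,24.75]$ m/s², is not symmetric. We use its largest symmetric subinterval, which corresponds to (1).

Theorem 5 then gives

$$6.13\ \text{bit/s}\le R_{\rm fix}\le8.82\ \text{bit/s}.$$

The relay needs one bit about every $113$ ms to keep the same set $\mathcal S_c^{res}$ invariant as the continuous-time RCBF controller. It is also admissible for the original input interval. The lower bound, which comes from (iii), is proved for the symmetric interval only.

The lower bound in (i) becomes informative at much smaller margins. For $W=10^6$, it places $R_{\rm fix}/\alpha^*$ between $0.89$ and $1.000001$. Statement (ii) is asymptotic and gives no numerical estimate at $W\approx37.6$.

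## V. Conclusions

For a double integrator with symmetric input limits, the RCBF gain bound of [1] is asymptotically the number of bits per second that any safe controller needs on a channel with predetermined times and alphabets, as the control margin tends to zero. With several axes under Euclidean bounds, the minimal rate is larger by the factor $(\frac12+o(1))\log_2\log_2(w_{\max}/a_{\max})$. Variable-length coding restores the order $\alpha^*$, and in neither channel model can the rate fall below $\alpha^*/\sqrt2$. The exact constant for variable-length coding and the case of asymmetric input limits are not settled here.
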